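\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\CF}{\textsc{CoinFlipper}}
\newcommand{\eps}{\varepsilon}
\newcommand{\YES}{\mathord{\it YES}}
\newcommand{\NO}{\mathord{\it NO}}
\newenvironment{proof}{\noindent{\bf Proof.}}
  {\hfill\rule{0.5em}{1.5ex}\medskip}

\title{Deciding the Bias of a Coin by Counting Bad Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a coin has an unknown heads probability $p$, at distance
$\eps>0$ from a given threshold $q$. Schultz Xavier da Silveira and Smid
showed that a doubling algorithm finds the sign of $p-q$, with error
probability at most $\delta$, after
$O\left(\frac{\log\log(1/\eps)+\log(1/\delta)}{\eps^2}\right)$
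flips in expectation. We give a short proof of their theorem, for the
same algorithm. Both correctness and cost are read off from one random
variable: the number of batches of flips whose outcome is misleading.
\end{abstract}

\section{Introduction}

Fix a threshold $q\in(0,1)$ and an error bound $\delta\in(0,1)$. We have
a coin whose heads probability $p \neq q$ is hidden from us, and we want
to answer $\YES$ if $p<q$ and $\NO$ if $p>q$. Write
\[ \eps=|p-q| \quad\mbox{and}\quad d=\lceil\log(1/\eps)\rceil \geq 1 ,
\]
where $\log$ denotes the binary logarithm.

If $\eps$ is known, one batch of $\lceil\ln(1/\delta)/(2\eps^2)\rceil$
flips is enough, by Hoeffding's inequality~\cite{h-63}. If it is not, we
can try the accuracies $1/2,1/4,1/8,\ldots$ in turn, using a fresh batch
for each and allowing the $i$-th batch an error probability proportional
to $\delta/i^2$. This schedule appears in the work of Karnin, Koren, and
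Somekh~\cite{kks-13} on bandits, and in the algorithm \textsc{TestSign}
of Chen and Li~\cite[Appendix~G]{cl-15}, who obtain the bound stated in
the abstract. Schultz Xavier da Silveira and Smid~\cite{ss-20} prove this
bound for the version of the schedule that is recalled in
Section~\ref{secALG}.

With probability at least $1-\delta$, that algorithm stops within $d+1$
iterations. The work lies in bounding the \emph{expected} cost, because
the remaining runs can be arbitrarily expensive. We know of three ways
to deal with them.
\begin{itemize}
\item In~\cite{ss-20}, a second concentration estimate shows that the
      probability of reaching a late iteration is doubly exponentially
      small. The expectation is split into early and late iterations,
      and the late part into three infinite series.
\item Chen and Li~\cite{cl-15} give a general transformation from
      high-probability bounds to bounds in expectation; see also
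      \cite[Appendix~A.4]{arr-25}. It interleaves copies of the given
      algorithm and, thus, yields a different algorithm.
\item The standard argument for restarts, used for example in
      \cite[Section~5.3]{yzz-26}, bounds the probability of $j$ extra
      iterations by $\rho^j$ and sums against the costs. It also splits
      the expectation, and it requires a check that $\rho$ is smaller
      than the reciprocal of the growth rate of the costs.
\end{itemize}

The last of these is the closest to our proof. We replace its estimates
for the individual iterations by a count. Call a batch \emph{bad} if its
fraction of heads misses $p$, in the direction of $q$, by at least the
accuracy of that batch. Let $N$ be the number of bad batches. The proof
consists of three observations:
\begin{enumerate}
\item If $N=0$, the answer is correct.
\item The algorithm stops within $d+1+N$ iterations. Therefore, bad
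      batches inflate our bound on the cost by a factor of at most $8^N$.
\item Since the batches are independent and $\IE(N)\leq\delta$, we have
      $\IE(8^N)\leq e^{7\delta}$.
\end{enumerate}
Concentration is used once, the expectation is not split, and no failure
probability has to be compared with a growth rate: any constant in place
of $8$ would do.

The ingredients are classical. The third observation is the usual first
step in the proof of the multiplicative Chernoff bound (see,
e.g.,~\cite[Chapter~1]{dp-09}). The idea of bounding the cost of every
run by a random variable that measures how badly concentration fails is
used, with a different variable, by Jamieson et al.~\cite{jmnb-14}. Our
contribution is only the shorter analysis; we do not optimize constants.

\section{The Algorithm}
\label{secALG}

For $i\geq 1$, put
\[ \eps_i=\frac{1}{2^i}, \qquad
   \delta_i=\frac{6\delta}{\pi^2i^2}, \qquad
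   k_i=\left\lceil\frac{\ln(1/\delta_i)}{2\eps_i^2}\right\rceil ,
\]
so that $\sum_{i\geq 1}\delta_i=\delta$. In this notation, the algorithm
of~\cite{ss-20} reads as follows. Its input consists of the coin $C$,
whose flips are independent, and the numbers $q$ and $\delta$.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
{\bf Algorithm} \CF$(C,q,\delta)$

\smallskip
For $i=1,2,3,\ldots$:
\begin{enumerate}
\item Make a batch of $k_i$ new flips, and let $\hat p_i$ be its
      fraction of heads.
\item If $\hat p_i\leq q-\eps_i$, stop with output $\YES$.
\item If $\hat p_i\geq q+\eps_i$, stop with output $\NO$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{The Analysis of Algorithm \CF}

We need one tail of Hoeffding's inequality~\cite{h-63}. To keep the paper
self-contained, we include the textbook proof.

\begin{lemma}[Hoeffding] \label{lemH}
If $\hat p$ is the fraction of heads in $k$ flips of the coin and $a>0$,
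then $\Pr(\hat p\leq p-a)\leq e^{-2ka^2}$.
\end{lemma}
\begin{proof}
The function $g(t)=\ln(1-p+pe^{-t})$ satisfies $g(0)=0$, $g'(0)=-p$, and
$g''=(-g')(1+g')\leq 1/4$. Hence, $g(t)\leq -pt+t^2/8$. For $t>0$,
Markov's inequality applied to $e^{-tk\hat p}$ bounds the probability by
$e^{k(t(p-a)+g(t))}\leq e^{k(t^2/8-at)}$. Take $t=4a$.
\end{proof}

Exchanging heads with tails, $q$ with $1-q$, and $\YES$ with $\NO$ leaves
the algorithm unchanged. It is therefore enough to treat the case
$p=q+\eps$.

Imagine that all batches are flipped in advance, including those that
the algorithm never looks at. Then $\hat p_1,\hat p_2,\ldots$ are
independent. Batch $i$ is \emph{bad} if $\hat p_i\leq p-\eps_i$, and
\emph{good} otherwise. By Lemma~\ref{lemH}, it is bad with probability
$b_i\leq\delta_i$. Let $N$ be the total number of bad batches.

\begin{lemma} \label{lemN}
We have $\IE(N)\leq\delta$ and, for every $c\geq 1$,
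$\IE(c^N)\leq e^{(c-1)\delta}$.
\end{lemma}
\begin{proof}
First, $\IE(N)=\sum_i b_i\leq\delta$. In particular, $N$ is finite with
probability one. Second, by independence and monotone convergence,
\[ \IE(c^N)=\prod_{i\geq 1}\bigl(1+(c-1)b_i\bigr)
   \leq\prod_{i\geq 1}e^{(c-1)b_i}\leq e^{(c-1)\delta} .
\]
\end{proof}

\subsection{The Success Probability}
\label{secSP}

A good batch $i$ has $\hat p_i>p-\eps_i=q+\eps-\eps_i$. This exceeds
$q-\eps_i$, so \emph{a good batch never produces the output $\YES$}. If
$i>d$, then $\eps\geq 2\eps_i$ and, thus, $\hat p_i>q+\eps_i$. So
\emph{a good batch with $i>d$, if it is reached, produces the output
$\NO$}.

It follows that the output is $\NO$ whenever $N=0$. The probability of
any other outcome is at most $\Pr(N\geq 1)\leq\IE(N)\leq\delta$.

\subsection{The Expected Number of Iterations}

Let $Y$ be the number of iterations. One of the $N+1$ batches
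$d+1,\ldots,d+1+N$ is good, and the algorithm does not go past it. Hence,
\begin{equation} \label{eqY}
   Y\leq d+1+N .
\end{equation}
In particular, $\IE(Y)\leq d+1+\delta$.

\subsection{The Expected Total Number of Coin Flips}

Let $Z=k_1+\cdots+k_Y$ be the number of flips, and define
$f(i)=4^i\ln(2i/\delta)$. Using $\pi^2/6<2$, and absorbing the rounding
by means of $1\leq\frac{1}{2}4^i\ln 2$, we get
$k_i\leq\frac{1}{2}4^i\ln(4i^2/\delta)\leq f(i)$. Moreover,
\[ 4f(i)\leq f(i+1)\leq 8f(i) ,
\]
where the second inequality holds because
$2(i+1)/\delta\leq(2i/\delta)^2$. The first inequality gives
$f(1)+\cdots+f(n)\leq\frac{4}{3}f(n)$ for all $n \geq 1$. Together with
(\ref{eqY}) and the second inequality, this shows that
\begin{equation} \label{eqZ}
   Z\leq\frac{4}{3}\,f(d+1+N)\leq\frac{4}{3}\,f(d+1)\cdot 8^N .
\end{equation}
By Lemma~\ref{lemN}, $\IE(Z)\leq\frac{4}{3}e^{7\delta}f(d+1)$. Finally,
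$d+1\leq\log(4/\eps)$, so that
$f(d+1)\leq\frac{16}{\eps^2}\ln\frac{2\log(4/\eps)}{\delta}$.

This completes the proof of Theorem~1 of~\cite{ss-20}, which we state
with an explicit bound that is valid for all values of the parameters.
(In the $O$-notation, $\log\log(1/\eps)$ is, as usual, taken to be at
least $1$.)

\begin{theorem} \label{thm1}
For all $q,\delta\in(0,1)$ and every coin $C$ with heads probability
$p\neq q$, algorithm \CF$(C,q,\delta)$ satisfies the following, where
$\eps=|p-q|$:
\begin{enumerate}
\item When $p<q$, it answers $\YES$ with probability at least $1-\delta$.
\item When $p>q$, it answers $\NO$ with probability at least $1-\delta$.
\item Its number $Z$ of flips satisfies
\[ \IE(Z)\leq\frac{22\,e^{7\delta}}{\eps^2}
        \ln\frac{2\log(4/\eps)}{\delta}
   =O\left(\frac{\log\log(1/\eps)+\log(1/\delta)}{\eps^2}\right) .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
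\rm Raising (\ref{eqZ}) to the power $r\geq 1$ and using
Lemma~\ref{lemN} with $c=8^r$ shows that, for every fixed $r$, the same
asymptotic bound holds for $\IE(Z^r)^{1/r}$.
\end{remark}

\begin{remark}
\rm Besides the theorem, \cite{ss-20} contains the estimate
$\IE(Y)\leq d+1.2$, which also follows from Section~\ref{secSP}.
Iteration $d+1+j$ is reached only if the batches $d+1,\ldots,d+j$ are all
bad, and each of them is bad with probability at most
$\delta_2<\delta/6$. Thus,
$\IE(Y)\leq d+1+\sum_{j\geq 1}(\delta/6)^j\leq d+1+\delta/5$.
\end{remark}

\begin{remark}
\rm The paper~\cite{ss-20} ends by asking whether the term
$\log\log(1/\eps)$ can be avoided. A lower bound of
Farrell~\cite{f-64} shows that it cannot: for fixed $q$ and fixed
$\delta<1/2$, every algorithm with properties~1 and~2 has
$\limsup_{p\to q}\eps^2\,\IE(Z)/\log\log(1/\eps)>0$. See Chen and
Li~\cite{cl-15} for a discussion and a strengthening.
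\end{remark}

\end{document}
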